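# A Sharp Threshold for Constant-Round Collaborative Clustering of Sparse Block Models with Split Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative graph clustering aims to find communities without pooling the participants' graphs. We determine when this saves communication in the two-community stochastic block model with constant average degree $d$ and edge bias $\theta\in(0,1)$, whose edges are divided at random among a fixed number of participants. Pooling the edges costs $\Theta(n\log n)$ bits and beats random guessing exactly when $d\theta^2>1$.

We show that collaboration has a second threshold, $d\theta^4=1$. Suppose that every participant is strictly below its own recovery threshold. If $d\theta^4>1$, then for every small $\beta>0$ a polynomial-time protocol with $O(\log(1/\beta))$ rounds and $\beta n\log n$ bits attains a positive overlap that does not depend on $\beta$. If $d\theta^4<1$, there is a $\beta_0>0$ such that no protocol with $\beta_0n\log n$ bits and a constant number of rounds, however large, beats random guessing. The lower bound allows arbitrary messages and unlimited computation.

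**Index Terms:** graph clustering, collaborative learning, stochastic block model, communication complexity

## 1 Introduction

The links of a social or financial network are often recorded by different organizations. Consider several platforms with the same users, each of which sees too few links to detect any community. They could pool their edge lists, but would prefer to exchange something much shorter, such as local clusters or node embeddings.

Zhang et al. [1] developed a method of this kind for participants with a common graph and different features. Their guarantee assumes that each participant's own data are well separated. Their Appendix D also splits the graph, and finds experimentally on Cora that two participants approach the centralized accuracy once each holds more than 70% of it. This raises a basic question. *If no participant can cluster its own part of the graph, can a short exchange replace pooling the edges?*

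Earlier theory does not answer it for sparse graphs. Chen et al. [2] determined the worst-case communication of distributed graph clustering up to logarithmic factors. At constant degree, however, a single logarithm is the whole difference between sending cluster labels and sending the graph. Ke and Honorio [3] studied a one-shot scheme in which clients send censored subgraphs. The sharp thresholds for multilayer block models [4], [5] assume pooled data. The lower bounds for hidden partitions used in streaming [6], [7] are at most linear in $n$.

We answer the question for constant-round protocols in the sparse two-community block model without node attributes. Let $d_l$ be the average degree held by participant $l$, and let $d=\sum_l d_l$. Our contributions are as follows.

- **Collaboration can succeed where every participant fails.** If $d\theta^4>1$, an arbitrarily small constant fraction of the cost of pooling suffices.
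- **This condition is sharp.** If $d\theta^4<1$ and every $d_l\theta^2<1$, every successful constant-round protocol pays a fixed fraction of the cost of pooling. The fraction does not decrease with the number of rounds.
- **Summaries alone do not help.** Whenever every $d_l\theta^2<1$, a fixed number of rounds with $o(\log n)$ bits per node cannot beat random guessing.

Several tools are borrowed. Comparing nodes through their neighborhoods comes from sublinear graph testing [11], [12]. The lower bound adapts density restoration [13], [7], pinning [14], and the reduction of block models to trees [8], [15]. Our main new step is an induction showing that a short transcript acts, locally, only by gluing anonymous copies of the participants' graphs along a small set of nodes.

## 2 Preliminaries

### 2.1 Block models and broadcasting

Let the labels $x\in\{\pm1\}^n$ be uniform. In $\mathrm{SBM}(d,\theta)$, each pair $\{i,j\}$ is independently an edge with probability $\frac dn(1+\theta x_ix_j)$. The *overlap* of an estimate $\hat x\in[-1,1]^n$ is $\mathbb E|\langle x,\hat x\rangle|/n$. It can be bounded away from zero if and only if $d\theta^2>1$ [8]–[10].

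Under the *broadcast law* $\mu$ on a rooted tree, the root label is uniform and each child copies its parent with probability $(1+\theta)/2$. Let $o$ be a uniform node. Its radius-$r$ ball $B_r(o)$ converges in total variation to that of a Poisson$(d)$ Galton–Watson tree with broadcast labels [8]. Node averages of local statistics of polynomial growth converge in probability to their expectations on this tree.

Logarithms are binary. We write $x^D$ for $x$ with the labels in $D$ flipped, and $\operatorname{clip}$ for projection onto $[-1,1]$. "W.h.p." means with probability tending to one.

### 2.2 Decay of information

We need a conditional form of a bound of Evans et al. [15].

**Lemma 1.** Let $x\sim\mu$ on a locally finite rooted tree, let $r\le R$, and let $O$ be a finite set of nodes. Let $X$ be a set of nodes of depth at least $R$ with $b$ distinct ancestors at depth $R$. Then
$$I(x_{B_r};x_X\mid x_O)\le b\,\theta^{2(R-r)}.$$

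*Proof.* Given $x_O$, the labels still form a Markov field on the tree. We may therefore replace $X$ by its ancestors at depth $R$.

For a parent $v$ and child $w$ outside $O$, the channel $x_w\to x_v$ has odds ratio $((1+\theta)/(1-\theta))^2$. For any input law, with joint table $(p_{ij})$, Cauchy–Schwarz bounds the correlation by
$$\frac{p_{11}p_{22}-p_{12}p_{21}}{(\sqrt{p_{11}p_{22}}+\sqrt{p_{12}p_{21}})^2}=\theta.$$
A channel contracts mutual information by at least the factor given by its largest squared maximal correlation over input laws [16]. Writing $X_w$ for the part of $X$ below $w$, we obtain
$$I(x_v;x_{X_w}\mid x_O)\le\theta^2 I(x_w;x_{X_w}\mid x_O).$$
If $v$ or $w$ lies in $O$, the left side is zero. Mutual information is subadditive over conditionally independent subtrees, so induction from depth $R$ to depth $r$ proves the claim. ∎

## 3 The Proposed Methods

### 3.1 Problem Statement

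Fix $L$, $d_1,\dots,d_L>0$ and $\theta\in(0,1)$, all known, and let $n\to\infty$. Participant $\mathcal P_l$ holds $G_l\sim\mathrm{SBM}(d_l,\theta)$. These graphs are independent given the common labels $x$.

**Centralized settings.** A single party sees the union $G$, with adjacency matrix $A$. Apart from an expected $O(1)$ repeated edges, $G$ is a block model of degree $d=\sum_ld_l$. We give the edges of $G_l$ color $l$. In the limiting tree, every node has Poisson$(d_l)$ children of color $l$.

**Collaborative settings.** In each round the participants, in a fixed order, post one message each. A message may depend on the sender's graph, earlier messages and random coins. The cost is the worst-case total number of bits. Finally, one participant computes $\hat x$ from its graph and the messages.

### 3.2 Basic method

Each participant posts its edge list, and one of them runs a centralized algorithm. This takes one round and $O(n\log n)$ bits, and succeeds when $d\theta^2>1$. Here and below, a protocol aborts in the unlikely event that it exceeds its budget.

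### 3.3 Optimized method

#### 3.3.1 Mathematical intuition

Grow trees of depth $h$ from enough roots to cover about an $\varepsilon$ fraction of the nodes. Each tree has about $\varepsilon d^{h+1}$ edges from its leaves to the leaves of other trees. Such an edge gives correlation $\theta^{2h+1}$ between two roots. The graph on the roots thus has signal-to-noise ratio about
$$\varepsilon d^{h+1}\theta^{4h+2}=\varepsilon\, d\theta^2\,(d\theta^4)^h.$$
When $d\theta^4>1$, deeper trees compensate for any $\varepsilon$. The resulting signs can then be spread to the remaining nodes by a noisy census, as in [18], without naming further edges.

#### 3.3.2 The protocol

**Protocol 1** (parameters $\varepsilon,h,q,\tau$).

1. Take the first $N=\lfloor\varepsilon nd^{-h}\rfloor$ nodes as roots. Run $h$ rounds of breadth-first search from them, posting the edges at each frontier.
2. Let $Z_a$ contain the nodes at distance $h$ from root $a$ and farther from all other roots. Let $V'$ contain the nodes at distance greater than $h$ from every root.3. Post the edges inside $Z=\bigcup_aZ_a$, and form $M_{ab}=\sum_{u\in Z_a,v\in Z_b,u\ne v}(A_{uv}-d/n)$.
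4. Find $y,y'\in\{\pm1\}^N$ for which $y^\top My'$ is within an absolute constant factor of its maximum. This takes polynomial time [17]. Give each $u\in Z_a$ the sign $y_u=y_a$.
5. For $v\in V'$, let $s_v=\sum_{u\in Z}y_u(A_{uv}-d/n)$. Jointly compute $z_v$, the sum of $s$ over the endpoints of all non-backtracking walks of length $q$ from $v$ in $G[V']$.
6. Output $\hat x_v=\operatorname{clip}(z_v/\tau)$ on $V'$, and zero elsewhere.

### 3.4 Theoretical analysis

**Definition 1.** The parameters are *compressible* if there is $c>0$ such that, for every $\beta>0$, some constant-round protocol with $\beta n\log n$ bits has overlap at least $c$ for all large $n$.

**Theorem 1.** In the model of Section 3.1, the following hold.

(a) If $d\theta^4>1$, there are $c,C>0$ such that for every $\beta\in(0,1/2)$, Protocol 1 with suitable parameters has overlap at least $c$ for all large $n$. It uses polynomial time, at most $C\log(1/\beta)$ rounds and at most $\beta n\log n$ bits.

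(b) If $d\theta^4<1$ and $\max_ld_l\theta^2<1$, there is $\beta_0>0$ such that, for every fixed number of rounds, every protocol with at most $\beta_0n\log n$ bits has overlap $o(1)$.

(c) If $\max_ld_l\theta^2<1$, every protocol with a fixed number of rounds and $o(n\log n)$ bits has overlap $o(1)$.

A participant with $d_l\theta^2>1$ succeeds alone. Hence the parameters are compressible if
$$\max\Big\{\max_l d_l\theta^2,\ d\theta^4\Big\}>1,$$
and are not compressible if this maximum is below one. For example, take 16 equal participants and $\theta=0.6$. Pooling succeeds above $d\approx2.78$, compressed collaboration above $d\approx7.72$, and isolated clustering above $d\approx44.4$.

*Proof Sketch.* Part (a) follows Section 3.3.1. For (b) and (c), we disclose every graph with its node names hidden. We also disclose the names of a marked set of nodes, chosen so that all other names are hard to predict. A protocol with $\beta n\log n$ bits requires only $O(\beta n)$ marks, besides a small random set.

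We show inductively that each participant's posterior is locally the broadcast law on the graphs glued at these marks. Walks in one color grow at rate at most $\max_ld_l$. Walks that keep changing color stay near a small set, which is almost a forest, and grow at rate about $\sqrt d$. Lemma 1 rules out recovery when both rates are below $\theta^{-2}$. The full proofs are in Appendices A and B.

### 3.5 Security analysis

The entropy of $G_l$ is $(1+o(1))\frac{d_l}{2}n\log n$. The transcript of Protocol 1 therefore contains at most a $2\beta/d_l+o(1)$ fraction of the information in $G_l$. This bounds total disclosure and does not protect individual edges. The lower bounds count all transmitted bits, so they also cover protocols that use encryption or secure aggregation.

## 4 Conclusion

In the sparse two-community block model, local success is not necessary for communication-saving collaboration. When all participants are locally subcritical, the boundary for constant-round protocols is $d\theta^4=1$. We have not treated the boundary itself, node attributes, a common set of shared edges, or logarithmically many rounds. We also do not claim that the overlap in (a) is optimal.

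## Appendix A: Proof for Theorem 1(a)

Constants $c,C>0$ depend only on the model, and $\varepsilon$ is small. Grouping pairs of nodes by their last common ancestor gives, on the Poisson tree,
$$\mathbb E\Big(\sum_{|v|=h}x_v\Big)^2=\sum_{j=0}^hd^j(d\theta)^{2(h-j)}\le C(d\theta)^{2h},\tag{1}$$
because $d\theta^2>1$.

**The explored trees.** Put $\sigma_a=\sum_{u\in Z_a}x_u$ and $\sigma(y)=\sum_ay_a\sigma_a$. In the local limit, roots have density $\varepsilon d^{-h}$ and are independent of the labels. A depth-$h$ descendant of a root has, on average, at most $Cd^h$ nodes within distance $h$. Hence
$$(1-C\varepsilon)d^h\le\mathbb E|Z_a|\le d^h,\qquad \mathbb E[x_a\sigma_a]=\theta^h\,\mathbb E|Z_a|.$$
All label correlations are nonnegative, so (1) also bounds $\mathbb E\sigma_a^2$. Writing $\kappa_0=\varepsilon\theta^h$, we obtain w.h.p.
$$|Z|\le2\varepsilon n,\qquad \sum_ax_a\sigma_a\ge\kappa_0n/2,\qquad \sum_a|\sigma_a|\le C\kappa_0n.\tag{2}$$
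Likewise, $|V'|\ge(1-C\varepsilon)n$, the labels in $V'$ sum to $o(n)$, and at most $C\varepsilon n$ edges are posted.

**Clustering the roots.** Condition on $x$ and Step 1. Pairs within $Z\cup V'$ retain their independent laws, and
$$\mathbb E[y^\top My']=\frac{d\theta}{n}\sigma(y)\sigma(y')+O(1).$$
The variance is at most $C\varepsilon^2n$. Bernstein's inequality and a union bound over $4^N$ choices bound all deviations by $C(\varepsilon\sqrt{nN}+N)$ w.h.p. Relative to $\kappa_0^2n$, this is at most
$$C\big(\varepsilon(d\theta^4)^h\big)^{-1/2}+C\big(\varepsilon(d\theta^2)^h\big)^{-1}.$$
Choose $h=O(\log(1/\varepsilon))$ to make this a sufficiently small constant. By (2), Step 4 returns $\sigma(y)\sigma(y')\ge c\kappa_0^2n^2$. Therefore
$$c\kappa_0n\le|\sigma(y)|\le C\kappa_0n.$$

**Spreading the signs.** Condition also on Steps 3 and 4. The variables $s_v$ are independent of one another and of $G[V']$. Each has variance at most $2d$ and mean $\kappa x_v$, where $\kappa=d\theta\sigma(y)/n$.

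The graph $G[V']$ is locally a Poisson tree of mean $d'=d|V'|/n$, and $d'\theta^2$ exceeds one by a fixed amount. Choose $q=O(\log(1/\varepsilon))$ with $(d'\theta^2)^q\ge\kappa_0^{-2}$, and put $\zeta=\kappa_0(d'\theta)^q$. On this tree, (1) gives
$$|\mathbb E[x_oz_o]|\ge c\zeta,\qquad \mathbb Ez_o^2\le C\kappa^2(d'\theta)^{2q}+2d(d')^q\le C'\zeta^2.$$
Take $\tau=2C'\zeta/c$. Since $|\operatorname{clip}(u)-u|\le u^2$, we get $|\mathbb E[x_o\hat x_o]|\ge c^2/(4C')$. The estimate is bounded, so this transfers to the graph. The overlap is thus at least a positive constant independent of $\varepsilon$.

**Communication.** Let $A'$ and $D'$ be the adjacency and degree matrices of $G[V']$. The walk sums satisfy
$$z^{(1)}=A's,\qquad z^{(2)}=A'z^{(1)}-D's,\qquad z^{(j+1)}=A'z^{(j)}-(D'-I)z^{(j-1)}\quad(j\ge2).$$
The vector $s$ is a public linear combination of $(\sum_{u\in Z}y_uA_{uv})_v$ and the all-ones vector. Run the recursion on these two integer vectors, with each participant posting its degrees and its share of every product.

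The mean absolute entry is bounded independently of $n$, so Step 5 uses $o(n\log n)$ bits w.h.p. The total is at most $C\varepsilon n\log n$ bits in $h+q+O(1)$ rounds. Taking $\varepsilon$ to be a small constant multiple of $\beta$ proves (a). ∎

## Appendix B: Proof for Theorem 1(b) and (c)

Throughout, $\max_ld_l\theta^2<1$.

### B.1 Paths that change color only at marked nodes

Given a set $S$ of marked nodes, call a path *admissible* if it changes color only at nodes of $S$. In a marked tree, let $b_R$ count the admissible paths of length $R$ from the root.

**Lemma 2.** If $d\theta^4<1$, there is $\varepsilon_0\in(0,1)$ with the following property. Let $S$ be any random set, possibly depending on $G$, with $|S|\le\varepsilon_0n$ w.h.p. Then every subsequential local limit of $(G,S)$ satisfies
$$\liminf_{R\to\infty}\theta^{2R}\,\mathbb Eb_R=0.\tag{3}$$

*Proof.* The case $d\le1$ is immediate. Otherwise let $\lambda=\max\{\sqrt d,d_1,\dots,d_L\}$, so that $1<\lambda<\theta^{-2}$. Fix a large integer $m$, specified at the end, and put $\eta=1/(6m)$.

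*Small sets are almost forests.* The expected number of $u$-node sets spanning more than $(1+\eta)u$ edges is at most $(C(u/n)^\eta)^u$. Thus, for some $\varepsilon_1>0$, w.h.p. no such set has $u\le\varepsilon_1n$.

Let $S^+$ be the $m$-neighborhood of $S$. Since $\sum_v|B_m(v)|^2\le C_mn$ w.h.p., Cauchy–Schwarz gives $|S^+|\le\varepsilon_1n$ if $\varepsilon_0$ is small. By max-flow min-cut, each edge of $G[S^+]$ can distribute one unit between its endpoints so that every node receives at most $1+\eta$. That is, there is $f\ge0$ on directed edges with
$$f(u,v)+f(v,u)=1,\qquad \sum_vf(u,v)\le1+\eta.$$
Consequently, the non-backtracking continuations of an edge of value $f$ have total value at most $f+\eta$.

Call a non-backtracking walk in $G[S^+]$ *upward* if all its edges have value at least $1/3$. The total value of the last edges of upward walks from a given node grows by at most a factor $1+3\eta$ per step. So there are at most $3(1+3\eta)^m<5$ such walks of each length $s\le m$.

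Every non-backtracking walk of length $m$ in $G[S^+]$ is an upward walk followed by a reversed upward walk. Indeed, split it before its first edge of value below $1/2$. All later values are at most $1/2+m\eta=2/3$.

*A weighted count.* Let $n_s(v)$ count non-backtracking walks of length $s$ from $v$ in $G$, and let $n_{l,s}(v)$ count those of color $l$. Define a diagonal matrix $W$ by
$$W(v)=\max\Big\{\max_{0\le s\le m}n_s(v)/d^s,\ \max_ln_{l,m}(v)/\lambda^m\Big\}.$$
Let $Q_s(v,w)$ count upward walks of length $s$ from $v$ to $w$. Its row sums are at most 5, and its column sums are at most $d^sW(w)$. Cauchy–Schwarz gives $\|Q_sW^{-1/2}\|^2\le5d^s$, whence
$$\|Q_sW^{-1}Q_{m-s}^\top\|\le5d^{m/2}.$$
Similarly, the symmetric matrix $H_l$ counting color-$l$ non-backtracking walks of length $m$ satisfies $\|W^{-1/2}H_lW^{-1/2}\|\le\lambda^m$.

Cut a path $P$ of length $jm$ into $j$ blocks of length $m$. Let $w(P)$ be the product, over blocks, of the largest value of $W$ in the block. Each block of an admissible path either has one color or lies in $G[S^+]$. Sum the matrices above, take the $j$th power, and evaluate its quadratic form at the all-ones vector. Dividing by $n$ and applying Fatou's lemma gives, on the limiting tree,
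$$\mathbb E\sum_{P\text{ admissible}}w(P)^{-1}\le\big((5m+5+L)\lambda^m\big)^j.\tag{4}$$
Here and below, paths start at the root and have length $jm$.

*Large weights are rare.* The expected sum over all such paths equals $d^{jm}$ times the expectation for a single path with independent Poisson trees attached to its nodes. For the tree attached at $u$, let $g_s$ and $g_{l,s}$ count its depth-$s$ nodes and those reached in color $l$. Put
$$W'(u)=\sup_sg_s/d^s+\sum_l\sup_sg_{l,s}/\lambda^s.$$
This has all moments. Indeed, each one-color subtree is dominated by a Poisson$(\lambda)$ tree, and supercritical Poisson branching martingales are bounded in every $L^p$.

The weight of a block is at most the sum of $W'$ over the at most $3m+1$ path nodes within distance $m$ of it. These sums are independent for blocks at least four apart. Hölder's inequality yields, for $p\ge1$,
$$\mathbb E\sum_Pw(P)^p\le(C_pm^pd^m)^j.\tag{5}$$

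Choose $\xi>1$ with $\xi\lambda\theta^2<1$, and then $p$ with $d\xi^{-p}<1$. Every path satisfies
$$1\le\xi^{jm}w(P)^{-1}+\xi^{-pjm}w(P)^p.$$
For $m$ large enough, (4) and (5) give $\theta^{2jm}\mathbb Eb_{jm}\le2^{1-j}$. ∎

### B.2 The induction and the marks

In case (b), set $\gamma=\varepsilon_0/2$ and $\beta_0=\varepsilon_0/(10L)$. Call a protocol *cheap* if it uses at most $\beta_0n\log n+O(n)$ bits.

In case (c), cheap means $o(n\log n)$ bits. Choose $\gamma\in(0,1)$ with $\gamma\chi<1$, where $\chi=\sum_ld_l\theta^2/(1-d_l\theta^2)$.

A *decoration* assigns to each node a symbol from a fixed finite alphabet. It is *blind* if, for every $r$, replacing the labels on the decorated, colored ball $B_r(o)$ by a fresh sample from $\mu$ changes the law of that ball, up to isomorphism, by $o(1)$ in total variation.

**Proposition 1.** Fix $t\ge0$ and a cheap protocol with $t$ messages. Every decoration computed by one participant from its graph and these messages is blind. Every estimate so computed has overlap $o(1)$.

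This implies (b) and (c). We prove it by induction on $t$. It suffices to treat deterministic protocols, since we can fix the worst coins for each $n$. Fix such a protocol, with at most $B$ bits.

**Anonymous graphs.** Give $\mathcal P_l$ an independent uniform permutation $\pi_l$, and let $U_l=\pi_l(G_l)$. By exchangeability, $\pi_l$ is uniform given $U_l$. For a permutation $\pi$, write $\pi_S$ for its restriction to $S$.

**Marks.** Let $S_0$ be a public random set containing each node independently with probability $\gamma$. First, each participant takes a silent turn with marked set $S_0$.

Suppose that $\mathcal P_k$ then sends message $s$, and write $\pi=\pi_k$. Let $\Pi^-$ consist of the first $s$ messages and the earlier marked sets. Let $p$ be the conditional law of $\pi$ given $(U_k,\Pi^-)$. The speaker appends a set $S_s$ that maximizes
$$p(\pi_S)\,n^{3|S|/4}\qquad\text{over }S\supseteq S_{s-1}.$$
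This adds $n$ bits. The original messages ignore these sets. For $S=S_s$ and every $I$ disjoint from $S$, maximality gives
$$p(\pi_{S\cup I})\le n^{-3|I|/4}p(\pi_S).\tag{6}$$
This also holds w.h.p. in the silent turns, where $p$ is uniform.

**Lemma 3.** W.h.p., $|S_t\setminus S_0|\le4LB/\log n+o(n)$.

*Proof.* Fix $k$ and $U_k$. There are at most $2^{B+O(n)}$ extended transcripts. At a turn of $\mathcal P_k$, put $I=S_s\setminus S_{s-1}$. Maximality gives $p(\pi_I\mid\pi_{S_{s-1}})\ge n^{-3|I|/4}$. Given the transcript and $\pi_{S_{s-1}}$, there are therefore at most $n^{3|I|/4}$ possible values of $\pi_I$.

If $\mathcal P_k$ adds at least $u$ marks in total, then $\pi$ lies in a fixed set of size at most $2^{B+O(n)}n^{n-u/4}$. This is $o(n!)$ for $u=4B/\log n+n/\sqrt{\log n}$. Sum over $k$. ∎

Decorate each node by the first time it is marked, if any. For $t\ge1$, the last speaker computes this decoration after $t-1$ messages of a cheap protocol, so it is blind by induction. For $t=0$ it is trivially blind.

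Pass to an arbitrary subsequence on which the marked balls converge. **On the limiting tree, the labels have law $\mu$ given the tree and all marks.** Moreover, (3) holds for $S_t$. In case (b), this follows from Lemmas 2 and 3. In case (c), only $S_0$ survives in the limit, and splitting paths at their color changes gives
$$\sum_{R\ge1}\theta^{2R}\mathbb Eb_R\le\sum_{j\ge1}\gamma^{j-1}\chi^j<\infty.$$

### B.3 Local form of the posterior

At any time, let $S^l$ be the marked set at the latest turn of $\mathcal P_l$. For the analysis only, that turn discloses a record $Y_l$ consisting of:

- the graph $U_l$ and the restriction of $\pi_l$ to $S^l$;
- all degrees in $G_l$;
- the $G_l$-neighbor lists of $T$ fresh independent uniform nodes, where $T$ is uniform on $\{0,\dots,\lfloor n^{29/30}\rfloor\}$.

Before the first turn of $\mathcal P_l$, both $Y_l$ and $S^l$ are empty. Let $\mathcal O$ consist of the extended transcript, the public coins and the latest records. Let $\mathcal V_k=(\mathcal O,G_k,\pi_k)$.

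Given the public coins, consistency with $\mathcal O$ is a separate condition on each input $(G_l,\pi_l)$. Let $a_l(x)$ be the probability of that condition given $x$. The function $a_l$ changes only at turns of $\mathcal P_l$. The inputs are independent given $(x,\mathcal O)$, and
$$\Pr(x\mid\mathcal V_k)\ \propto\ \Pr(G_k\mid x)\prod_{l\ne k}a_l(x).\tag{7}$$

For a node $v$ with $G_k$-neighbor list $\partial v$, define $\rho_v=\Pr(G_k\mid x^v)/\Pr(G_k\mid x)$. Since $\sum_ix_i=o(n)$ w.h.p.,
$$\rho_v=(1+o(1))\prod_{j\in\partial v}\frac{1-\theta x_vx_j}{1+\theta x_vx_j}\tag{8}$$
w.h.p. for all $v$ within a fixed distance of $o$. Always, $\rho_v$ and $1/\rho_v$ are at most $C^{1+|\partial v|}$.

We use the following **transfer principle**. A property of $(o,G,\text{coins},x)$ whose failure probability tends to zero also holds, with probability tending to one, after every move of $o$ and every change of labels within a fixed-radius ball. To see this, restrict to the event that a slightly larger ball has bounded size. There are then boundedly many modifications and preimages, and each modification changes probabilities by a bounded factor. Note that $\mathcal O$ depends only on $G$ and the coins.

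Let $X$ be the set of nodes of $S^l$ within $G_l$-distance $R$ of $o$. Define
$$\Lambda_l^R(o,x)=\frac{\mu((x^o)_X)}{\mu(x_X)},$$
using the broadcast law on that $G_l$-ball. Set $\Lambda_l^R=1$ if the ball is not a tree. This ratio equals one if $o\notin S^l$, and it is determined by $(\mathcal O,o,x)$. Our invariant is
$$\lim_{R\to\infty}\limsup_{n\to\infty}\Pr\left(\left|\frac{a_l(x^o)}{a_l(x)}-\Lambda_l^R(o,x)\right|>\delta\right)=0\quad\text{for every }\delta>0.\tag{$I_l$}$$
It holds before the first turn of $\mathcal P_l$, when both ratios are one.

Fix $k$. A *link* is any path in $G_k$, or a path in $G_l$, $l\ne k$, with both ends in $S^l$. Let $K_R=K_R(o)$ contain the nodes joined to $o$ by links of total length at most $R$. This set is determined by $(\mathcal V_k,o)$.

On the limiting tree put $K=\bigcup_RK_R$. Merging consecutive links of equal color shows that $v\in K$ exactly when every maximal one-color segment of the path from $o$ to $v$ is a link. Such a path is admissible. Lemma 1, (3) and monotonicity in $R$ give, for every fixed $r$,
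$$I(x_{B_r};x_{K\setminus K_R}\mid\text{marked tree})\longrightarrow0.\tag{9}$$

**Lemma 4.** Assume $(I_l)$ for all $l\ne k$. Let $J\subseteq K_R$ be determined by $(\mathcal V_k,o)$ through a fixed rule depending only on the marked ball. Then the law of $x_J$ given $(\mathcal V_k,o,x_{[n]\setminus J})$ converges in distribution, jointly with the marked labeled balls, to $\mu(x_J\in\cdot\mid x_{K\setminus J})$.

*Proof.* A positive law on $\{\pm1\}^J$ is a continuous function of its single-flip odds. Use (7), (8), the invariants and the transfer principle. For every labeling of $J$, the odds of flipping $v\in J$ converge to the product in (8) times
$$\prod_{l\ne k}\lim_{R'\to\infty}\Lambda_l^{R'}(v,x).$$
These limits exist on the tree by martingale convergence, and they are positive.

We check that these are the odds under $\mu$ given $x_{K\setminus\{v\}}$. Given $x_v$, the subtrees reached from $v$ by first edges of different colors are independent, so their contributions multiply.

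- All color-$k$ neighbors of $v$ lie in $K$. They contribute the product in (8).
- If $l\ne k$ and $v\notin S^l$, the color-$l$ subtrees contain no node of $K$. They contribute one.
- If $l\ne k$ and $v\in S^l$, let $\mathcal C$ be the color-$l$ component of $v$. Then $\mathcal C\cap K=\mathcal C\cap S^l$, and these nodes separate $v$ from all other nodes of $K$ in its color-$l$ subtrees. They contribute $\lim_{R'}\Lambda_l^{R'}(v,x)$. ∎

### B.4 Maintaining the invariant

Consider a turn of $\mathcal P_k$, silent or not, and assume $(I_l)$ for all $l\ne k$. Let $S$ be its marked set, so that $S\supseteq S^l$ for every $l$. All notation refers to the end of this turn. Put $F(x)=a_k(x^o)/a_k(x)$, and write $\langle\cdot\rangle$ for expectation given $(\mathcal O,o,x)$. Then
$$F(x)=\langle\rho_o\rangle.\tag{10}$$

**Lemma 5.** Fix $R$, and let $J^*=\{j\in K_R\setminus\{o\}:\{o,j\}\not\subseteq S\}$. Then $\max_{D\subseteq J^*}|F(x^D)-F(x)|\to0$ in probability.

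*Proof.* By the transfer principle, it suffices to treat single flips.

*Few nodes influence $F$.* The likelihood ratio of $G_k$ for flipping both $o$ and $j$ is $\rho_o\rho_j$ times a correction. The correction is $1+O(1/n)$ if $oj\notin G_k$, and is bounded otherwise.

Let $I_{oj}$ be the mutual information of $\partial o$ and $\partial j$ under $\langle\cdot\rangle$. The degrees are part of $\mathcal O$. If those of $o$ and $j$ are at most $\Delta$, Pinsker's inequality gives
$$|F(x^j)-F(x)|\le C_\Delta\Big(\sqrt{I_{oj}}+\langle\mathbf 1_{oj\in G_k}\rangle+1/n\Big).\tag{11}$$
Apply the chain rule to the successive random neighbor lists in $Y_k$, and average over $T$. Since $\partial o$ has entropy $O(\log n)$, this gives $\mathbb E\sum_jI_{oj}=O(n^{1/30}\log n)$. Hence w.h.p. the list
$$\mathcal L(o)=\{j:I_{oj}+\langle\mathbf 1_{oj\in G_k}\rangle\ge n^{-1/30}\}$$
has at most $n^{1/10}$ elements. By (11), it remains to show that $\mathcal L(o)\cap J^*$ is empty w.h.p.

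*These lists miss $J^*$.* Suppose otherwise. Then, for some constants $\Delta,\delta>0$ and with probability not tending to zero, there are $\delta n$ disjoint pairs $(v,j)$ of distinct nodes such that
$$j\in\mathcal L(v)\cap K_R(v),\quad \{v,j\}\not\subseteq S,\quad |\mathcal L(v)|\le n^{1/10},\quad |K_R(v)|,|K_R(j)|\le\Delta.$$
Here we used tightness of ball sizes and a greedy choice of disjoint pairs. Let $I$ be the set of unmarked nodes in these pairs, so $|I|\ge\delta n$.

Condition on $x$, $\Pi^-$, $U_k$, the public coins and the other participants' records. Once $S$ and $\pi_S$ are specified, the relation $j\in K_R(v)$ becomes a known symmetric relation between $\pi(j)$ and $\pi(v)$. This is because links of color $k$ are visible in $U_k$, while all other links end in $S$.

The lists are determined once we also specify the degrees and neighbor lists in $Y_k$. W.h.p., $G_k$ has $O(n)$ edges and maximum degree at most $\log n$. On this event, these additional data and $S$ have $2^{O(n)}$ possible values.

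We now count candidates for $(I,\pi_I)$. There are at most $2^n$ sets of first endpoints, and each first endpoint has at most $n^{1/10}$ possible partners. A pair with two unmarked nodes has at most $n\Delta$ possible images. A pair with one has at most $\Delta$. For each size of $I$, there are thus at most $2^{O(n)}n^{3|I|/5}$ candidates.

Summing (6) over the candidates and over $\pi_S$, the offending permutations have $p$-measure at most
$$2^{O(n)}n^{-(3/4-3/5)\delta n}.$$
Given $(x,\Pi^-)$, the other records are independent of $(G_k,\pi)$. Also, $\Pr(x\mid U_k,\Pi^-)\ge4^{-n}$ except with probability $2^{-n}$. The actual conditional law of $\pi$ is therefore at most $4^np$. The probability of the pairs tends to zero, a contradiction. ∎

**Lemma 6.** $(I_k)$ holds at the end of the turn.

*Proof.* If $o\notin S$, let $J=K_R\setminus\{o\}$. If $o\in S$, let $J$ contain the nodes outside $S$ within $G_k$-distance $R$ of $o$. In both cases $J\subseteq J^*$, and $\Lambda=\Lambda_k^R(o,x)$ does not depend on $x_J$.

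Let $\psi=\operatorname{clip}(F-\Lambda)$, and let $\psi'$ be its value when all labels in $J$ are reset to $+1$. The variables $\rho_o$ and $\Lambda$ are uniformly integrable. By (10) and Lemma 5,
$$\mathbb E[\psi(F-\Lambda)]=\mathbb E[\psi(\rho_o-\Lambda)]=\mathbb E[\psi'(\rho_o-\Lambda)]+o(1).$$
Both $\psi'$ and $\Lambda$ are determined by $(\mathcal V_k,o,x_{[n]\setminus J})$. Lemma 4 therefore gives
$$\limsup_n\mathbb E\min\{(F-\Lambda)^2,1\}\le\mathbb E\big|\mathbb E_\mu[\rho_o\mid x_{K\setminus J}]-\Lambda\big|.\tag{12}$$
The right side is evaluated on the limiting tree, with $\rho_o$ equal to the product in (8). We show that it vanishes as $R\to\infty$.

If $o\notin S$, the conditioning is on $x_o$ and $x_{K\setminus K_R}$. By (9), the conditional expectation tends to $\mathbb E_\mu[\rho_o\mid x_o]=1=\Lambda$.

If $o\in S$, let $\mathcal C$ be its color-$k$ component and let $X=S\cap\mathcal C\cap B_R$. The rest of $K$ attaches to $\mathcal C$ only at nodes of $S$. So the conditioning reduces to $x_X$ and $x_{\mathcal C\setminus B_R}$. By Lemma 1, the information that the latter adds about $x_{B_1}$ has mean at most $d_k^R\theta^{2(R-1)}$, which tends to zero. Finally,
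$$\mathbb E_\mu[\rho_o\mid x_X]=\frac{\mu((x^o)_X)}{\mu(x_X)}=\Lambda.$$
Pinsker's inequality and uniform integrability complete the proof. ∎

### B.5 Completing the induction

Applying Lemma 6 turn by turn, all invariants hold at time $t$. Fix any participant $k$. Lemma 4 with $J=K_R$, together with (9), gives for every $r$
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E\Big\|\Pr\big(x_{K_r}\in\cdot\mid\mathcal V_k,o,x_{[n]\setminus K_R}\big)-\mu(x_{K_r}\in\cdot)\Big\|_{\mathrm{TV}}=0.\tag{13}$$

**Overlap.** Let $\hat x$ be computed by $\mathcal P_k$, and let $o'$ be a second independent uniform node. Then
$$\frac{\mathbb E\langle x,\hat x\rangle^2}{n^2}=\mathbb E[\hat x_ox_o\hat x_{o'}x_{o'}]\le\Pr(o'\in K_R)+\mathbb E\big|\mathbb E[x_o\mid\mathcal V_k,o,x_{[n]\setminus K_R}]\big|.$$
Let $n\to\infty$ and then $R\to\infty$. By (13) with $r=0$, the overlap tends to zero.

**Blindness.** Let $\omega$ be a decoration computed by $\mathcal P_k$ in the original protocol. Then $(G,x,\omega)$ is independent of $S_0$.

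The event $E=\{B_r(o)\subseteq S_0\}$ is determined by $(\mathcal V_k,o)$, because every $S^l$ contains $S_0$. On $E$, the whole decorated, colored ball is determined too, and $K_r=B_r(o)$.

Let $\phi$ be a bounded function of this ball and its labels, supported on trees of bounded size. Let $\bar\phi$ be its average over fresh broadcast labels. Since $\Pr(E\mid G,x,\omega,o)=\gamma^{|B_r(o)|}$, (13) gives
$$\mathbb E[\phi-\bar\phi]=\mathbb E\big[\mathbf 1_E\,\gamma^{-|B_r(o)|}(\phi-\bar\phi)\big]\longrightarrow0.$$
Ball sizes are tight, so $\omega$ is blind.

Every subsequence has a further subsequence on which these conclusions hold. This proves Proposition 1, and hence Theorem 1(b) and (c). ∎
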